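# The landscape of softened bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier and Mallozzi approximated optimistic and pessimistic bilevel problems by averages against two-scale Gibbs measures and proved Γ-convergence. We show that this softening preserves the whole landscape of the problem. We assume that the data are subanalytic, the costs are $C^2$ in the leader's variable, the leader's set is convex and the reference measure is Lebesgue measure. The follower's problem may be nonconvex and degenerate, and the leader's value discontinuous. If $\delta+\log\lambda/(\lambda\delta)\to0$ then, up to a polynomially small uniform error and away from finitely many levels, the softened and exact values have homotopy equivalent sublevel sets. The logarithmic threshold is sharp. If $\delta+(\log\lambda)^2/(\lambda\delta)\to0$, no error is needed, and a Łojasiewicz inequality with a vanishing remainder holds uniformly in both scales. It follows that an annealed projected gradient method converges to a stratified stationary point of the bilevel problem.

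**Keywords:** bilevel optimization, Gibbs measures, subanalytic functions, local minimizers, Łojasiewicz inequality.

**MS Classification:** 90C26, 32B20, 49J45, 58E05.

## 1 Introduction

In a bilevel problem, a leader minimizes a cost $\varphi(x,y)$ knowing that $y$ will minimize the cost $\psi(x,\cdot)$ of a follower. Depending on how ties are broken, she faces the optimistic value $\varphi_*$ or the pessimistic value $\varphi^*$. These functions may jump even for polynomial data. In fact, every locally bounded lower semicontinuous (lsc) semialgebraic function is the optimistic value of a polynomial problem [3]. Carlier and Mallozzi [6] replaced them by the average of $\varphi$ against the measure with density proportional to $e^{-\lambda(\psi\pm\delta\varphi)}$. They proved pointwise convergence and Γ-convergence for suitable weights $\delta=\delta_\lambda$.

Γ-convergence takes care of global minimizers. However, the main reason for smoothing a problem is to apply local methods to it. One then needs to know whether the approximation has created wells and barriers, and whether its gradients say anything about the original problem. Neither mode of convergence in [6] answers these questions (see Example 7.1).

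The convergence results for gradient methods that we know of avoid the jumps. Kwon et al. [10] and Masiha et al. [12], who also use Gibbs measures, impose error bounds or Polyak–Łojasiewicz conditions on the follower. Bolte et al. [4] work along branches of nondegenerate critical points. Yang, Jiang and Yue [16] treat definable data with a locally Lipschitz value, and prove that the cluster points of a randomized penalty method are Clarke stationary. Schechtman [15] describes limits of gradients for definable families which converge continuously, hence to a continuous function.

In the present paper, we answer both questions for subanalytic data, in the setting (H1)–(H2) below. We make no assumption of convexity, uniqueness or nondegeneracy on the follower, and no genericity assumption. The answer to the first question holds under condition (3.9) of [6], which turns out to be the exact threshold. The answer to the second requires one more logarithm, which still allows all the weights $\delta=\lambda^{-\gamma}$, $0<\gamma<1$.

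The proof relies on the second scale. The derivative of the softened value with respect to $\log\delta$ is, up to sign, $\lambda\delta$ times the variance of $\varphi$. On the other hand, subanalytic geometry shows that a change of $\log\delta$ can be compensated by a very small motion of $x$. Comparing the two, we find that the softened value changes slowly with the scales wherever it is not steep. A gradient flow can then carry its sublevel sets to those of the discontinuous limit. The Gibbs integrals are not subanalytic in general, and we only use the tameness of their ingredients.

Section 2 contains the assumptions and the main results. Section 3 gathers the geometric tools, and section 4 proves the basic differential inequality. Gradients are studied in section 5 and sublevel sets in section 6. Section 7 shows by examples what cannot be improved.

## 2 Setting

Subanalytic always means globally subanalytic. This class contains semialgebraic sets and functions, and restrictions of analytic functions to compact boxes. We assume throughout:

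**(H1)** $X\subset\mathbb R^n$ is compact, convex and subanalytic, with nonempty interior. $Y\subset\mathbb R^m$ is nonempty, compact, subanalytic and equal to the closure of its interior. The measure $\nu$ is the normalized Lebesgue measure on $Y$.

**(H2)** $\varphi$ and $\psi$ are subanalytic on $X\times Y$. They are continuous, together with their derivatives in $x$ up to order two, on $O\times Y$ for some open set $O\supset X$.

The values of the leader are
$$\varphi_*(x):=\min_{\operatorname{argmin}\psi(x,\cdot)}\varphi(x,\cdot),\qquad \varphi^*(x):=\max_{\operatorname{argmin}\psi(x,\cdot)}\varphi(x,\cdot).$$
Both are subanalytic, and $\varphi_*$ is lsc. We treat the two cases together. Upper signs and $\varphi_\infty:=\varphi_*$ refer to the optimistic case, lower signs and $\varphi_\infty:=\varphi^*$ to the pessimistic one.

For $\lambda\ge3$ and $0<\delta\le1$, the softened value of [6] is
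$$\Phi(x)=\Phi(x,\lambda,\delta):=\frac{\int_Y\varphi(x,y)\,e^{-\lambda(\psi\pm\delta\varphi)(x,y)}\,\nu(dy)}{\int_Ye^{-\lambda(\psi\pm\delta\varphi)(x,y)}\,\nu(dy)}.\tag{2.1}$$
Our estimates involve the two quantities
$$\varepsilon:=\delta+\frac{\log\lambda}{\lambda\delta},\qquad \hat\varepsilon:=\delta+\frac{(\log\lambda)^2}{\lambda\delta}.$$
Condition (3.9) of [6] is equivalent to $\varepsilon\to0$. Given a sequence $(\lambda_k,\delta_k)$, we write $\Phi_k,\varepsilon_k,\hat\varepsilon_k$.

**Definition 2.1.** *An inclusion $S\subset S'$ of subsets of $X$ is an $\eta$-equivalence if there is a continuous map $r:S'\to S$ such that $r$ is homotopic to the identity in $S'$ and $r|_S$ is homotopic to the identity in $S$, both homotopies keeping every point within distance $\eta$ of its initial position.*

Our main result is the following.

**Theorem 2.2.** *Under (H1)–(H2), there are a finite set $\Sigma\subset\mathbb R$ and constants $C,\kappa,\varepsilon_0>0$, depending only on the data, with the following properties.*

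*(i) Let $\varepsilon\le\varepsilon_0$ and $\eta:=C\varepsilon^\kappa$. There is $U\in C(X)$ with $|U-\Phi|\le\eta$ such that, whenever $\operatorname{dist}(c,\Sigma)\ge\eta$, the inclusion*
$$\{\varphi_*\le c\}\subset\{U\le c\}\quad\text{(optimistic case)},\qquad \{U<c\}\subset\{\varphi^*<c\}\quad\text{(pessimistic case)}$$
*holds and is an $\eta$-equivalence.*

*(ii) Let $\hat\varepsilon\le\varepsilon_0$ and $\operatorname{dist}(c,\Sigma)\ge C\hat\varepsilon^\kappa$. In the optimistic case, $\{\Phi\le c\}$ is homotopy equivalent to $\{\varphi_*\le c\}$. In the pessimistic case, $\{\Phi<c\}$ is homotopy equivalent to $\{\varphi^*<c\}$.*

In particular, the optimal values differ by $O(\varepsilon^\kappa)$. Let us say that $x$ has *depth at least $r$* for $\Phi$ if it minimizes $\Phi$ on its path component in $\{\Phi\le\Phi(x)+r\}$.

**Corollary 2.3.** *In the optimistic case, there is $C'>0$ with the following property. If $\varepsilon_k\to0$, $x_k\to x$ and $x_k$ has depth at least $C'\varepsilon_k^\kappa$ for $\Phi_k$, then $x$ is a local minimizer of $\varphi_*$ and $\Phi_k(x_k)\to\varphi_*(x)$.*

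Γ-convergence only gives the opposite implication, from strict local minimizers of the limit to local minimizers of the approximations [9].

We now turn to gradients. Let $N_X(x)$ be the normal cone to $X$ at $x$, and define the slope of a differentiable function $f$ by
$$s_f(x):=\operatorname{dist}\big(0,\nabla f(x)+N_X(x)\big).$$
The set of possible outcomes for the leader is
$$\mathcal G:=\{(x,\varphi(x,y)):\ x\in X,\ y\in\operatorname{argmin}\psi(x,\cdot)\}.$$

**Theorem 2.4.** *Under (H1)–(H2), one can choose $\Sigma,C,\kappa,\varepsilon_0$ so that, for $\hat\varepsilon\le\varepsilon_0$ and $x\in X$,*
$$\operatorname{dist}(\Phi(x),\Sigma)\le C\big(s_\Phi(x)^{1+\kappa}+\hat\varepsilon^\kappa\big).\tag{2.2}$$
*Moreover, $\mathcal G$ has a finite partition into subanalytic $C^1$ submanifolds (strata), the graph of $\varphi_\infty$ being a union of strata, with the following property. Suppose that*
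$$\hat\varepsilon_k\to0,\quad x_k\to x,\quad\Phi_k(x_k)\to c,\quad p_k\in\nabla\Phi_k(x_k)+N_X(x_k),\quad p_k\to p.$$
*Then $(x,c)\in\mathcal G$, and $(p,-1)$ is normal at $(x,c)$ to the stratum containing this point. If $\varphi_\infty$ is continuous at $x$, then $c=\varphi_\infty(x)$. For $x$ outside a fixed nowhere dense subanalytic set, one also has $p=\nabla\varphi_\infty(x)$.*

We call $(x,c)\in\mathcal G$ *stationary* if it is a critical point of the coordinate $c$ on its stratum. This is stationarity in the stratified sense of [2, 15]. It holds at $(x,\varphi_\infty(x))$ for every local minimizer $x$ of $\varphi_\infty$.

Differentiating (2.1) gives $\|D_x^2\Phi\|\le L\lambda^2$ on $X$, where $L>0$ only depends on bounds for the costs and their first two derivatives in $x$.

**Theorem 2.5.** *Assume (H1)–(H2). Let $0<\gamma<1$, $\lambda_k:=\sqrt k$ and $\delta_k:=\lambda_k^{-\gamma}$. Starting from any $x_9\in X$, set*
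$$x_{k+1}:=\operatorname{Proj}_X\Big(x_k-\frac{G_k}{Lk}\Big),\qquad k\ge9,$$
*where $|G_k-\nabla\Phi_k(x_k)|=O(k^{-q})$ for some $q>0$. Then $\sum_k|x_{k+1}-x_k|<\infty$, and $(x_k,\Phi_k(x_k))$ converges to a stationary point $(x,c)\in\mathcal G$ with $c\in\Sigma$.*

In the proofs, $C$ may increase and $\kappa\in(0,\frac12]$ and $\varepsilon_0$ may decrease from one occurrence to the next. They never depend on $x,\lambda,\delta$.

## 3 On subanalytic families

We freely use cell decomposition, subanalytic choice and the stability of subanalytic sets under first-order definitions, see [8].

We also use the preparation theorem of Parusiński [13] and Lion–Rolin [11], in the form of [7, Theorem 2.4]. Let finitely many subanalytic functions be given on $A\times J$, where $A$ is subanalytic and $J$ is a bounded interval. Then $A\times J$ has a finite partition into graphs and bands $\{\alpha_0(a)<y<\alpha_1(a)\}$ over subanalytic bases. On each band there is a center $\zeta(a)$, whose graph avoids the band, such that each of the functions has the form
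$$M_0\cdot W(M_1,\dots,M_N),\qquad M_i=b_i(a)\,|y-\zeta(a)|^{q_i}.\tag{3.1}$$
Here $q_i\in\mathbb Q$, and $\alpha_0,\alpha_1,\zeta,b_i$ are analytic and subanalytic. The map $(M_1,\dots,M_N)$ is bounded, and $W$ is analytic and does not vanish near the closure of its range.

Two standard consequences are the following (see also [14]).

**(P1)** A subanalytic function of $r>0$ has a convergent Puiseux expansion at $0^+$. In a subanalytic family of such functions, only finitely many leading exponents occur.

**(P2)** Let $f$ be subanalytic on $\Omega\times(0,1)$, with $\Omega$ open and nonempty. For $\xi$ in some ball of $\Omega$ and $r$ small, either $f\equiv0$ or $f(\xi,r)=r^qW(\xi,r^{1/p})$. Here $p$ is a positive integer, and $W$ is analytic and nonvanishing up to $r=0$.

### 3.1 Parametrizing the follower's strategies

A *gauge* on a subanalytic set $A$ consists of a finite partition of $A$ into connected subanalytic $C^1$ submanifolds, called pieces, and of finitely many subanalytic functions $g_j:A\to(0,\infty)$ which are $C^1$ on each piece. We denote by $T_a$ the tangent space at $a$ to the piece containing $a$, and set
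$$\|V\|:=\sum_j\frac{|dg_j(V)|}{g_j(a)},\qquad V\in T_a.$$
Bounds on logarithmic derivatives like the following one go back to the construction of Lipschitz stratifications in [13].

**Lemma 3.1.** *Let $J$ be a compact interval and $f_1,\dots,f_l$ be subanalytic on $A\times J^m$. There are a gauge on $A$ and, for each piece $P$, finitely many $C^1$ maps $y_i:P\times(0,1)^m\to J^m$ such that:*

- *for each $a\in P$, the maps $y_i(a,\cdot)$ are diffeomorphisms onto disjoint open sets which cover $J^m$ up to a null set;*
- *each of the functions $G(a,u)=f_j(a,y_i(a,u))$ and $G(a,u)=|\det\partial_uy_i(a,u)|$ is $C^1$ and satisfies*
$$|d_aG(V)|\le C\|V\|\,|G|,\qquad V\in T_a.\tag{3.2}$$

*Proof.* Let first $m=1$, and prepare the $f_j$. Choose the pieces compatible with the bases, and such that each of the functions
$$b_i,\qquad\alpha_0-\zeta,\qquad\alpha_1-\zeta,\qquad\alpha_1-\alpha_0$$
is either identically zero or nowhere zero on each piece where it is defined. The absolute values of the nonzero ones, extended by $1$ outside the piece, are the $g_j$.

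Parametrize each band by $y=(1-u)\alpha_0+u\alpha_1$. The Jacobian $\alpha_1-\alpha_0$ satisfies (3.2). So does
$$y-\zeta=(1-u)(\alpha_0-\zeta)+u(\alpha_1-\zeta),$$
because the two terms do not have opposite signs. Hence all the $M_i$ satisfy (3.2). Since $M_1,\dots,M_N$, $\nabla W$ and $1/W$ are bounded, so does the function (3.1).

For $m>1$, apply this case to the last variable, over $A':=A\times J^{m-1}$. This gives a gauge on $A'$, with seminorm $\|\cdot\|'$, and maps $y''$. Then apply the induction hypothesis to the functions of this gauge and to the indicator functions of its pieces. This gives a gauge on $A$ and maps $y'$.

By connectedness, each map $(a,u')\mapsto(a,y'(a,u'))$ takes its values in a single piece of $A'$. The vector $V':=(V,d_ay'(V))$ is therefore tangent to that piece, and $\|V'\|'\le C\|V\|$ by (3.2). The triangular maps
$$(u',u_m)\mapsto\big(y'(a,u'),\,y''(a,y'(a,u'),u_m)\big)$$
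have the first property by Fubini's theorem. They have the second one by the chain rule, their Jacobian being the product of the two Jacobians. □

### 3.2 Choosing directions

Fix $M>\max_{X\times Y}|\varphi|$ and set
$$K:=X\times[-M,M],\qquad A:=K\times[3,\infty)\times(0,1].$$
We write $z=(x,c)\in K$, $a=(z,\lambda,\delta)\in A$ and $V=(\dot z,\dot\lambda,\dot\delta)$, with $\dot z=(\dot x,\dot c)$. In the next two lemmas, $A$ carries an arbitrary gauge.

**Lemma 3.2.** *Let $\rho$ be one of the functions $\delta$, $c-c_0$, $c_0-c$, where $c_0\in[-M,M]$. There are $C,\kappa,r_0>0$ such that, whenever $0<\rho(a)\le r_0$, some $V\in T_a$ satisfies*
$$d\rho(V)=\rho(a),\qquad\|V\|\le C,\qquad|\dot z|\le\rho(a)^\kappa.$$

*Proof.* We may assume that $\rho$ takes all small positive values. For $t>0$ and small $r>0$, set
$$\Lambda(a,t):=\inf\{\|V\|:\ V\in T_a,\ d\rho(V)=\rho(a),\ |\dot z|\le t\}\in[0,\infty],$$
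$$\overline\Lambda(r,t):=\min\Big(\frac1r,\ \sup_{\rho(a)=r}\Lambda(a,t)\Big).$$
Choose a subanalytic map $a(t,r)$ with $\rho(a(t,r))=r$ and $\Lambda(a(t,r),t)\ge\overline\Lambda(r,t)-1$.

Fix $t$. For small $r$, the curve $a(t,\cdot)$ is $C^1$ and stays in one piece. Thus $V:=r\,\partial_ra$ belongs to $T_a$, and $d\rho(V)=r$. Let $r\to0$. Since $z$ is bounded, (P1) gives $\dot z\to0$. It also shows that $\|V\|$ tends to the sum of the absolute values of the leading exponents of the $g_j(a(t,\cdot))$, and that this sum is bounded by some $C_0$ independent of $t$.

Hence, for each $t$, we have $\overline\Lambda(r,t)\le C_0+2$ for small $r$. The subanalytic function
$$t(r):=\inf\big(\{1\}\cup\{t>0:\ \overline\Lambda(r,t)\le C_0+2\}\big)$$
therefore tends to $0$, so that $t(r)<r^\kappa$ for some $\kappa>0$ and all small $r$. As $\overline\Lambda$ is nonincreasing in $t$, we get $\overline\Lambda(r,r^\kappa)\le C_0+2<1/r$ for small $r$. This is the claim, with $C=C_0+3$. □

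We say that $\pi\in\mathbb R^{n+1}$ is *limiting* at $z\in K$ if, for every $r>0$, there is $a=(z',\lambda,\delta)\in A$ such that
$$|z'-z|\le r,\qquad|\pi\cdot\dot z|\le r(\|V\|+|\dot z|)\quad\text{for all }V\in T_a.\tag{3.3}$$
This is a subanalytic condition on $(z,\pi)$.

**Lemma 3.3.** *Every subanalytic subset of $K$ has a finite partition into subanalytic $C^1$ submanifolds $S$ such that all limiting vectors at points $z\in S$ are orthogonal to $T_zS$.*

*Proof.* By cell decomposition and induction on the dimension, it is enough to show that, in a cell $S$ of positive dimension, the points where the conclusion fails form a set with empty relative interior.

Suppose not. Then there are a subanalytic $C^1$ chart $\xi\mapsto z(\xi)$ of an open subset of $S$ and a subanalytic choice of limiting vectors $\pi(\xi)$ not orthogonal to $T_{z(\xi)}S$. Choose subanalytically points $a(\xi,r)$ as in (3.3). Apply (P2) to the coordinates of $a$, and to the compositions with $a$ of the $g_j$ and of the indicator functions of the pieces.

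For $\xi$ in some ball and $r$ small, $a(\xi,r)$ then lies in one piece. Moreover, for $V:=\partial_{\xi_i}a(\xi,r)\in T_a$, the quantity $\|V\|$ stays bounded and $\dot z\to\partial_{\xi_i}z(\xi)$ as $r\to0$. By (3.3), $\pi(\xi)\cdot\partial_{\xi_i}z(\xi)=0$ for every $i$, a contradiction. □

## 4 On two-scale Gibbs measures

### 4.1 Elementary bounds

Set
$$\beta:=\lambda\delta,\qquad w:=\psi\pm\delta\varphi,\qquad h:=\lambda\big(w-\min_Yw(x,\cdot)\big),\qquad Z:=\int_Ye^{-h}d\nu.$$
We denote by $\mathbb E$ the expectation under $\mu:=Z^{-1}e^{-h}\nu$, so that $\Phi=\mathbb E\varphi$.

Being continuous and subanalytic on a compact set, $\varphi$ and $\psi$ are Hölder continuous. The infimum over $y\in Y$ of the inradius of $Y\cap B_r(y)$ is positive by (H1) and compactness. It is subanalytic in $r$, hence bounded below by a power of $r$ near $0$. Integrating over a ball on which $h\le1$, we get $Z\ge\lambda^{-N}$ for some $N$. Thus $\mu(\{h>r\})\le\lambda^Ne^{-r}$, and
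$$\mathbb E[h^2]\le C(\log\lambda)^2,\qquad\mathbb E\big[h\mathbf 1_{\{h>C\log\lambda\}}\big]\le\lambda^{-2}.\tag{4.1}$$

For $y_0\in\operatorname{argmin}\psi(x,\cdot)$, we have
$$\mathbb E\psi-\psi(x,y_0)\pm\delta\big(\Phi(x)-\varphi(x,y_0)\big)\le\frac{\mathbb Eh}\lambda\le\frac{C\log\lambda}\lambda.$$
Consequently,
$$\pm(\Phi-\varphi_\infty)\le C\varepsilon,\qquad\mathbb E\psi-\min_Y\psi(x,\cdot)\le C\varepsilon.\tag{4.2}$$
If $\varepsilon_k\to0$ and $x_k\to x$, the second inequality shows that weak cluster points of the Gibbs measures are supported by $\operatorname{argmin}\psi(x,\cdot)$. With the first one, we obtain, as in [6],
$$\Phi_k(x_k)\to\varphi_\infty(x)\quad\text{whenever }\varepsilon_k\to0,\ x_k\to x\text{ and }\varphi_\infty(x_k)\to\varphi_\infty(x).\tag{4.3}$$

### 4.2 Differentiating Gibbs averages

Choose $J$ with $Y\subset J^m$. Apply Lemma 3.1 on $A\times J^m$ to $\mathbf 1_Y$, $\varphi-c$ and $h$, the last two being extended by $0$ outside $Y$. Add $\lambda$ and $\delta$ to the functions $g_j$. This gauge on $A$ is fixed from now on.

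**Lemma 4.1.** *Let $F(t,\lambda,\delta)$ be smooth. Write $t=\varphi(x,y)-c$ and set*
$$I(a):=\mathbb E[F],\qquad R(a):=\mathbb E\big[|t\partial_tF|+|\lambda\partial_\lambda F|+|\delta\partial_\delta F|+|F|(1+h)\big].$$
*At every $a\in A$ where $I(a)=0$, we have*
$$|dI(V)|\le CR\,\|V\|\quad(V\in T_a),\qquad|\lambda\partial_\lambda I|+\big|\delta\partial_\delta I\pm\beta\,\mathbb E[tF]\big|\le R.$$

*Proof.* Since $\mathbb E[F]=0$, direct differentiation gives
$$\lambda\partial_\lambda I=\mathbb E[\lambda\partial_\lambda F-hF],\qquad\delta\partial_\delta I=\mathbb E[\delta\partial_\delta F\mp\beta tF].$$
This proves the second estimate.

For the first one, take a $C^1$ curve through $a$ in its piece, with velocity $V$. Each map $y_i$ of Lemma 3.1 takes all its values in $Y$, or none. Along the curve, $|Y|\,ZI$ is the sum, over the maps of the first kind, of
$$\int_{(0,1)^m}Fe^{-h}\,|\det\partial_uy_i|\,du,$$
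where $t$ and $h$ are evaluated at $y_i(a,u)$.

Along the curve, $t$ and $h$ are locally bounded, uniformly in $u$. By (3.2) and Gronwall's lemma, the Jacobian changes by a locally bounded factor. We may thus differentiate under the integral sign, and (3.2) bounds the derivative of $ZI$ by $C\|V\|ZR$. Since $Z$ is continuous and $I(a)=0$, this derivative equals $Z\,dI(V)$. □

We use two functions $F$. Both are odd in $t$, with $F':=\partial_tF>0$. The equation $I=0$ then defines a function $c=f(x,\lambda,\delta)\in(-M,M)$, which is $C^2$ by the implicit function theorem.

The first choice is $F=t$, which gives $f=\Phi$. The second one serves to save a logarithm. It is
$$F:=\frac1\theta\log\frac{\lambda+e^{\theta t}}{\lambda+e^{-\theta t}},\qquad\theta:=\sqrt{\beta\log\lambda},\tag{4.4}$$
and we denote by $\Psi$ the corresponding function $f$. Let
$$\tau:=\frac{\log\lambda}\theta=\sqrt{\frac{\log\lambda}\beta}\in[\lambda^{-1/2},\sqrt\varepsilon\,].$$
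Since $e^{\theta(F-t)}=(\lambda+e^{\theta t})/(\lambda e^{\theta t}+1)$ lies in $[1/\lambda,\lambda]$, we have
$$|F-t|\le\tau,\qquad\text{hence}\qquad|\Psi-\Phi|\le\sqrt\varepsilon.\tag{4.5}$$

In what follows, $(f,\omega)$ stands for either $(\Phi,\hat\varepsilon)$ or $(\Psi,\varepsilon)$. We take $a=(x,f(x,\lambda,\delta),\lambda,\delta)$ and set
$$D:=\beta\,\frac{\mathbb E[tF]}{\mathbb E[F']}\ge0.$$
For $f=\Phi$, this is $\beta$ times the variance of $\varphi$.

**Lemma 4.2.** *If $\omega\le1$, then*
$$|df(V)-\dot c|\le C\sqrt\omega\,(1+D)\|V\|\qquad(V\in T_a),\tag{4.6}$$
$$|\lambda\partial_\lambda f|+|\delta\partial_\delta f\pm D|\le C\sqrt\omega\,(1+D).\tag{4.7}$$

*Proof.* At $a$ we have $dI=\mathbb E[F']\,(df-dc)$. By Lemma 4.1, it suffices to show that
$$R\le C\sqrt\omega\,(1+D)\,\mathbb E[F'].$$
For $F=t$, the Cauchy–Schwarz inequality and (4.1) give $R\le C\sqrt{D/\beta}\,\log\lambda\le C\sqrt{\hat\varepsilon D}$, as required.

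Now let $F$ be given by (4.4). Then
$$F'=\frac{e^{\theta t}}{\lambda+e^{\theta t}}+\frac{e^{-\theta t}}{\lambda+e^{-\theta t}}\in\Big[\frac1{2\lambda},2\Big].$$
If $|t|\le\tau$, then $e^{\theta|t|}\le\lambda$, so $|F|\le e^{\theta|t|}/(\lambda\theta)\le2F'/\theta$. If $|t|\ge\tau$, then $|F|\le tF/\tau$. As $\log\lambda=\tau\theta=\tau^2\beta$, in both cases
$$|F|\log\lambda\le\tau\,(2F'+\beta tF).\tag{4.8}$$

By (4.5), $|F|\ge|t|/2$ when $|t|\ge2\tau$, so that $|t|F'\le2\tau F'+4|F|$ for all $t$. Differentiating (4.4), we also find
$$|\lambda\partial_\lambda F|+|\delta\partial_\delta F|\le2|tF'-F|+F'/\theta\le C(\tau F'+|F|).$$
Finally, $|F|\le2M+1$ on the range of $t$. Using (4.1), then (4.8) and $\lambda^{-2}\le2\tau F'$, we obtain
$$R\le C\,\mathbb E\big[\tau F'+|F|\log\lambda\big]+C\lambda^{-2}\le C\tau(1+D)\,\mathbb E[F'].\qquad\square$$

### 4.3 The basic inequality

**Proposition 4.3.** *There is a finite set $\Sigma$ such that, for $\omega\le\varepsilon_0$, $x\in X$ and $s:=s_f(x)$,*
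$$D+|\lambda\partial_\lambda f|+|\delta\partial_\delta f|\le C\omega^\kappa(1+s),\tag{4.9}$$
$$|\nabla f\cdot\dot x-\dot c|\le C\omega^\kappa(1+s)\|V\|\qquad(V\in T_a),\tag{4.10}$$
$$\operatorname{dist}(f(x),\Sigma)\le C(s^{1+\kappa}+\omega^\kappa).\tag{4.11}$$

*Proof.* If $V\in T_a$, then $\dot x$ is the velocity of a two-sided $C^1$ curve in $X$. It is therefore orthogonal to $N_X(x)$, and $|\nabla f\cdot\dot x|\le s|\dot x|$. Moreover,
$$df(V)=\nabla f\cdot\dot x+\frac{\dot\lambda}\lambda\,\lambda\partial_\lambda f+\frac{\dot\delta}\delta\,\delta\partial_\delta f,\qquad\frac{|\dot\lambda|}\lambda+\frac{|\dot\delta|}\delta\le\|V\|.\tag{4.12}$$
Take the vector $V$ given by Lemma 3.2 for $\rho=\delta$. Inserting (4.6) and (4.7) in (4.12), we get
$$D\le\delta^\kappa(1+s)+C\sqrt\omega\,(1+D).$$
For small $\varepsilon_0$, the last $D$ is absorbed by the left-hand side. With (4.7), this gives (4.9). Then (4.10) follows from (4.6), (4.9) and (4.12).

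For each $c_0\in[-M,M]$, Lemma 3.2 applied to $c-c_0$ and $c_0-c$ provides a radius $r_0(c_0)\le1$. Finitely many of the intervals $\{|c-c_0|<r_0(c_0)\}$ cover $[-M,M]$. Let $\Sigma$ be the set of their centers.

To prove (4.11), we may assume that $s\le1$ and $f(x)\notin\Sigma$. Choose $c_0\in\Sigma$ with $\rho:=|f(x)-c_0|<r_0(c_0)$. There is $V\in T_a$ with $|\dot c|=\rho$, $|\dot x|\le\rho^\kappa$ and $\|V\|\le C$. By (4.10),
$$\rho\le s\rho^\kappa+C\omega^\kappa.$$
Hence either $\rho\le2C\omega^\kappa$, or $\rho\le(2s)^{1/(1-\kappa)}\le4s^{1+\kappa}$. □

## 5 Convergence of gradients

*Proof of Theorem 2.4.* Inequality (2.2) is (4.11) for $f=\Phi$. The strata are obtained by applying Lemma 3.3 to the graph of $\varphi_\infty$ and to its complement in $\mathcal G$.

Let $x_k,p_k$ be as in the statement. The slopes are bounded, so by (4.9) the variances $D/\beta$ tend to $0$. A weak cluster point of the Gibbs measures is therefore supported by points $y\in\operatorname{argmin}\psi(x,\cdot)$ with $\varphi(x,y)=c$. Thus $(x,c)\in\mathcal G$.

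Let $V$ be tangent at $(x_k,\Phi_k(x_k),\lambda_k,\delta_k)$. Since $\dot x$ is orthogonal to $N_X(x_k)$, (4.10) gives
$$|p\cdot\dot x-\dot c|\le|p-p_k|\,|\dot z|+C\hat\varepsilon_k^\kappa(1+|p_k|)\|V\|.$$
So $(p,-1)$ is limiting at $(x,c)$, hence normal to the stratum.

If $\varphi_\infty$ is continuous at $x$, then $c=\varphi_\infty(x)$ by (4.3). Finally, remove from $X$ its boundary, the points near which $\varphi_\infty$ is not $C^1$, and the projections of the strata of dimension less than $n$. The removed set is subanalytic and nowhere dense. At any other point, the stratum has the same tangent space as the graph of $\varphi_\infty$, so that $p=\nabla\varphi_\infty(x)$. □

The next proof adapts the finite length argument of Attouch and Bolte [1] to a moving objective.

*Proof of Theorem 2.5.* Here constants may also depend on $\gamma$, $L$ and the bound on the errors. Decreasing $q$, we may assume that $q\le1$ and $\hat\varepsilon_k^\kappa\le Ck^{-q}$. We only consider large $k$.

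*Step 1: descent.* Set $d_k:=Lk|x_{k+1}-x_k|$. By definition of the projection,
$$-Lk(x_{k+1}-x_k)-G_k\in N_X(x_{k+1}).$$
Since $\nabla\Phi_k$ is $Lk$-Lipschitz on $X$, it follows that
$$\Phi_k(x_{k+1})\le\Phi_k(x_k)-\frac{d_k^2}{2Lk}+Ck^{-1-q}d_k,\qquad s_{\Phi_k}(x_{k+1})\le2d_k+Ck^{-q}.\tag{5.1}$$

Regard $k$ as a real variable. We have
$$\nabla\Phi=\mathbb E[\nabla_x\varphi]-\operatorname{Cov}_\mu(\varphi,\lambda\nabla_xw).$$
The derivatives in $k$ of $\lambda w$ and $\lambda\nabla_xw$ are $O(1/\lambda)$, so $|\partial_k\nabla\Phi_k|\le C$. The slope at $x_{k+1}$ thus stays below $C(1+d_k)$ between the times $k$ and $k+1$. By (4.9),
$$|\Phi_{k+1}(x_{k+1})-\Phi_k(x_{k+1})|\le Ck^{-1-q}(1+d_k).\tag{5.2}$$

Set $u_k:=\Phi_k(x_k)+C_1k^{-q}$ and $P_k:=d_k+k^{-q/2}$. For $C_1$ large, (5.1), (5.2) and Young's inequality give
$$u_k-u_{k+1}\ge\frac{d_k^2+k^{-q}}{4Lk}\ge\frac{P_k^2}{8Lk}.\tag{5.3}$$
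Hence $u_k$ decreases strictly to some $c$, and $\sum_kP_k^2/k<\infty$. In particular $\liminf P_k=0$.

*Step 2: finite length.* As $d_k\le Lk\operatorname{diam}X$, the right-hand side of (5.2) is $O(k^{-q})$. Applying (2.2) to $\Phi_k$ at $x_{k+1}$, we get
$$\operatorname{dist}(u_{k+1},\Sigma)\le C(P_k^{1+\kappa}+k^{-q})\le CP_k^{1+\kappa}.$$
Therefore $c\in\Sigma$. Since $\Sigma$ is finite, $v_k:=u_k-c$ satisfies $0<v_{k+1}\le CP_k^{1+\kappa}$ for large $k$.

Let $\alpha:=\kappa/(1+\kappa)$. By concavity and (5.3),
$$v_{k+1}^\alpha-v_{k+2}^\alpha\ge\alpha v_{k+1}^{\alpha-1}(v_{k+1}-v_{k+2})\ge\frac{P_{k+1}^2}{C(k+1)P_k}.$$
Since $2P_{k+1}\le P_k+P_{k+1}^2/P_k$, we deduce
$$\frac{2P_{k+1}}{k+1}\le\frac{P_k}k+C(v_{k+1}^\alpha-v_{k+2}^\alpha).$$
Summing gives $\sum_kP_k/k<\infty$. Thus $(x_k)$ has finite length and converges to some $x$.

Finally, $\Phi_k(x_{k+1})\to c$, and $s_{\Phi_k}(x_{k+1})\to0$ along a subsequence. Theorem 2.4 with $p=0$ shows that $(x,c)$ is stationary. □

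## 6 Convergence of the landscape

### 6.1 Transporting sublevel sets

Let again $(f,\omega)$ be $(\Psi,\varepsilon)$ or $(\Phi,\hat\varepsilon)$, and fix $(\lambda,\delta)$ with $\omega$ small. For $t\ge0$, set
$$f_t:=f(\cdot,\lambda e^{2t},\delta e^{-t}),\qquad s:=s_{f_t}.$$
Along this path, the small parameter is at most $(1+2t)^2e^{-t}\omega\le12\,\omega e^{-t/2}$. By (4.3) and (4.5), $f_t\to\varphi_\infty$ pointwise.

We have $\partial_tf_t=2\lambda\partial_\lambda f-\delta\partial_\delta f$. By (4.9) and (4.7), there is a function $b(t):=C\omega^\kappa e^{-\kappa t/2}$ such that
$$|\partial_tf_t|\le b(t)(1+s),\qquad\pm\partial_tf_t\ge D-b(t)(1+D).$$
We take $\varepsilon_0$ small enough that $b\le1$, so that $\pm\partial_tf_t\ge-b(t)$. Define
$$U_t:=f_t\mp\int_t^\infty b.$$
Then $U_t$ is nondecreasing in $t$ with limit $\varphi_*$ in the optimistic case. It is nonincreasing with limit $\varphi^*$ in the pessimistic case.

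Given $t_0,t_1\ge0$, let $t$ run at unit speed from $t_0$ to $t_1$, forwards or backwards. A prime denotes the derivative with respect to elapsed time. Consider
$$x'\in-\sqrt{b(t)}\,\nabla f_t(x)-N_X(x).$$
This is a Lipschitz perturbation of a maximal monotone evolution. It has a unique solution in $X$ for each initial point, and this solution is Lipschitz in time [5, Chapter III]. Let $\Theta_{t_0,t_1}:X\to X$ send the initial point to the final one.

At almost every time, $x'$ is orthogonal to $N_X(x)$. Hence $|x'|=\sqrt b\,s$ and $\nabla f_t\cdot x'=-\sqrt b\,s^2$. The speed is locally bounded, so by Gronwall's lemma $\Theta_{t_0,t_1}(x)$ is continuous in $(t_0,t_1,x)$. In both directions of time,
$$\big(U_t(x)\big)'\le b\,(2+s)-\sqrt b\,s^2\le3b-\tfrac12\sqrt b\,s^2.\tag{6.1}$$
Since $U_t$ is bounded, (6.1) gives $\int\sqrt b\,s^2\le C$ along every trajectory. By the Cauchy–Schwarz inequality,
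$$|\Theta_{t_0,t_1}(x)-x|\le C_2\,b(\min(t_0,t_1))^{1/4}.\tag{6.2}$$

By (4.11), we may increase $C_2$ so that $s^2\le6\sqrt{b(t)}$ forces both $f_t(x)$ and $U_t(x)$ to lie within $C_2b(0)^{1/4}$ of $\Sigma$. We may also arrange that $\sqrt\omega+\int_0^\infty b\le C_2b(0)^{1/4}$. Set
$$\eta:=4C_2\,b(0)^{1/4},$$
which is a constant times $\omega^{\kappa/4}$, and let $\operatorname{dist}(c,\Sigma)\ge\eta$.

The right-hand side of (6.1) is negative whenever $|U_t(x)-c|<\eta/2$. Therefore, for all $t_0,t_1\ge0$,
$$\Theta_{t_0,t_1}(\{U_{t_0}\le c\})\subset\{U_{t_1}\le c\},\qquad\Theta_{t_0,t_1}(\{U_{t_0}<c\})\subset\{U_{t_1}<c\}.\tag{6.3}$$

### 6.2 The optimistic case

The closed sets $S_t:=\{U_t\le c\}$ decrease to $S_\infty:=\{\varphi_*\le c\}$. By (6.2) and the flow property, $\Theta_{t,t'}$ converges uniformly as $t'\to\infty$ to a map $\Theta_{t,\infty}$. This map is continuous in $(t,x)$, and it tends uniformly to $\Theta_{\infty,\infty}:=\mathrm{id}$ as $t\to\infty$. By (6.3), it sends $S_t$ into $S_\infty$.

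Let $r:=\Theta_{0,\infty}:S_0\to S_\infty$. The maps $\Theta_{0,t}$, $t\in[0,\infty]$, send $S_0$ into $S_t\subset S_0$ and join the identity to $r$. The maps $\Theta_{t,\infty}$ send $S_\infty\subset S_t$ into $S_\infty$ and join $r$ to the identity. By (6.2), the inclusion $S_\infty\subset S_0$ is an $\eta$-equivalence.

### 6.3 The pessimistic case

Now the relatively open sets $S_t:=\{U_t<c\}$ increase to $S_\infty:=\{\varphi^*<c\}$. Take a locally finite partition of unity $(\chi_j)$ on $S_\infty$, subordinate to $(S_j)_{j\in\mathbb N}$, and set $T:=\sum_jj\chi_j$. Then $T$ is continuous and $x\in S_{T(x)}$ for every $x\in S_\infty$.

By (6.3), $r(x):=\Theta_{T(x),0}(x)$ maps $S_\infty$ into $S_0$. For $u\in[0,1]$, the maps
$$x\mapsto\Theta_{T(x),\,uT(x)}(x)\qquad\text{and}\qquad x\mapsto\Theta_{uT(x),\,0}(x)$$
are homotopies between $r$ and the identity, in $S_\infty$ and in $S_0$ respectively. By (6.2), the inclusion $S_0\subset S_\infty$ is an $\eta$-equivalence.

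### 6.4 Conclusion

*Proof of Theorem 2.2.* For (i), take $f=\Psi$ and $U:=U_0$. By (4.5), $|U-\Phi|\le\eta$. The two previous paragraphs give the conclusion, after renaming $\kappa/4$ as $\kappa$.

For (ii), take $f=\Phi$. Then $U_0$ differs from $\Phi$ by a constant of size at most $\eta/4$. The slope of $\Phi$ is bounded away from $0$ on $\{|\Phi-c|<\eta/2\}$. The projected gradient flow of $\Phi$ never increases $\Phi$, and it sends $\{\Phi\le c+\eta/4\}$ into $\{\Phi<c-\eta/4\}$ in a fixed finite time. Hence all sublevel sets of $\Phi$, strict or not, at levels within $\eta/4$ of $c$ are homotopy equivalent. One of them is $S_0$, which is homotopy equivalent to $S_\infty$. □

*Proof of Corollary 2.3.* The sublevel sets of $\varphi_*$ are compact and subanalytic. They thus have finitely many components, all compact and path connected. In particular, a minimizer of $\varphi_*$ on such a component is a local minimizer on $X$. The set of local minimum values of $\varphi_*$ is countable and subanalytic, hence finite.

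Let $\eta_k,U_k$ be given by Theorem 2.2 (i), and set $\ell_k:=\Phi_k(x_k)$ and $N:=\#\Sigma$. Choose $C'$ so that $C'\varepsilon_k^\kappa=(2N+3)\eta_k$. Arguing along subsequences, we may assume that $\ell_k\to c$. Pick
$$c_k\in[\ell_k+\eta_k,\ \ell_k+(2N+2)\eta_k]\quad\text{with}\quad\operatorname{dist}(c_k,\Sigma)\ge\eta_k.$$

Then $x_k$ lies in $\{U_k\le c_k\}$, and it is joined in this set to some $x_k'\in\{\varphi_*\le c_k\}$ with $|x_k'-x_k|\le\eta_k$. Let $W_k$ be the component of $x_k'$ in $\{\varphi_*\le c_k\}$. Since
$$W_k\subset\{U_k\le c_k\}\subset\{\Phi_k\le\ell_k+(2N+3)\eta_k\},$$
the depth assumption gives $\Phi_k\ge\ell_k$ on $W_k$. By (4.2), $\min_{W_k}\varphi_*\to c$. These minima belong to a finite set, so they equal $c$ for large $k$.

Each $W_k$ then contains a component of $\{\varphi_*\le c\}$ on which $\varphi_*=c$. After extraction, this component is a fixed set $W$, and $c_k$ is nonincreasing. The compact connected sets $W_k$ now decrease. Their intersection is connected, contains $W$ and lies in $\{\varphi_*\le c\}$, so it equals $W$. Thus $x=\lim x_k'$ belongs to $W$. It is a local minimizer, and $\varphi_*(x)=c$. □

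## 7 Examples and remarks

In all the examples, $X=[-1,1]$. The first three concern the optimistic case.

### 7.1 The logarithmic threshold is sharp

**Example 7.1.** Let $\lambda\to\infty$ and $\delta\to0$ along a sequence for which $\varepsilon$ does not tend to $0$. After extraction, $\lambda\delta\le H\log\lambda$ for some $H\ge1$. Let $b:=1/(8H)$, $Y:=[0,1]\cup[2,3]$ and
$$(\psi,\varphi):=(x^2y^2,\ x)\ \text{ for }y\in[0,1],\qquad(\psi,\varphi):=(x^4,\ x+b)\ \text{ for }y\in[2,3].$$
Then (H1)–(H2) hold, $\varphi_*(x)=x$, and
$$\Phi(x)=x+b\,\frac{e^{-\lambda x^4-\lambda\delta b}}{e^{-\lambda x^4-\lambda\delta b}+\int_0^1e^{-\lambda x^2y^2}dy}.$$
For fixed $x\ne0$, $\Phi(x)\to x$. At $x=\lambda^{-1/4}$, the numerator is at least $e^{-1}\lambda^{-1/8}$ and the integral is at most $\lambda^{-1/4}$. Hence $\Phi(\lambda^{-1/4})\to b$.

The minimizers of $\Phi$ on $[\lambda^{-1/4},1]$ therefore tend to $0$ and eventually have depth at least $b/2$, although $0$ is not a local minimizer of $\varphi_*$. Likewise, every function within $b/8$ of $\Phi$ eventually has disconnected sublevel sets at all levels in $[b/4,3b/4]$. So the conclusion of Theorem 2.2 (i) fails for every choice of $\eta\to0$.

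If moreover $\lambda\delta\to\infty$, then $\Phi(0)\to0$. Since $\Phi\ge\varphi_*$, the functions $\Phi$ then converge pointwise and Γ-converge to $\varphi_*$.

### 7.2 Smoothness cannot replace subanalyticity

**Example 7.2.** With the same $Y$, let $g(x):=e^{-1/x}(2+\sin x^{-2})$ for $x>0$ and $g(x):=0$ otherwise. Take the $C^\infty$ costs
$$(\psi,\varphi):=(g(x),\ x)\ \text{ for }y\in[0,1],\qquad(\psi,\varphi):=(0,\ x+1)\ \text{ for }y\in[2,3].$$
Then $\varphi_*(x)=x+\mathbf 1_{\{x>0\}}$ is increasing, while
$$\Phi(x)=x+\big(1+e^{\lambda(\delta-g(x))}\big)^{-1}.$$
As $\delta\to0$, choose $0<x<x'$ with $x^{-2}\in\frac\pi2+2\pi\mathbb Z$, $x^{-2}=\log^2(2/\delta)+O(1)$ and $x'^{-2}=x^{-2}-\pi$. Then $g(x)\sim3\delta/2$ and $g(x')\sim\delta/2$. If $\lambda\delta\to\infty$, we get $\Phi(x)\to1$ and $\Phi(x')\to0$. Thus every choice of weights with $\varepsilon\to0$ produces spurious wells whose depth tends to $1$.

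### 7.3 Shallow spurious minimizers do occur

**Example 7.3.** Let $Y:=[-1,1]$, $\psi:=y^2/2$, $\varphi:=x^3+(1+x)y$ and $\delta=\lambda^{-\gamma}$ with $0<\gamma<1$. Then $\varphi_*(x)=x^3$ and
$$\Phi(x)=x^3-\delta(1+x)^2+O(e^{-\lambda/4}).$$
So $\Phi$ has a local minimizer near $\sqrt{2\delta/3}$, and the depth condition in Corollary 2.3 cannot be dropped.

### 7.4 The pessimistic softening sees more than its Γ-limit

**Example 7.4.** Let $Y:=[-1,1]$, $\psi:=xy$ and $\varphi:=x+1-y^2$. Then $\varphi^*(x)=x$ for $x\ne0$, and $\varphi^*(0)=1$. By [6], the Γ-limit of $\Phi$ is the lsc envelope $x\mapsto x$, whose sublevel sets are connected. By Theorem 2.2 (ii), for $c\in(0,1)\setminus\Sigma$ and $\hat\varepsilon$ small, $\{\Phi<c\}$ has two components, as $\{\varphi^*<c\}$ does. The softening thus retains a barrier that relaxation erases.

**Remark 7.5.** The exponent $\kappa$ depends on the data, but the method of Theorem 2.5 does not need to know it. That theorem asserts stationarity rather than local optimality, and it does not address the cost of computing the Gibbs integrals. We do not know whether $\hat\varepsilon$ can be replaced by $\varepsilon$ in Theorems 2.2 (ii) and 2.4.
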